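# The Monotone Density NPMLE Under Random Censoring: the Huang–Wellner Conjecture and a Loss of Efficiency

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let a bounded decreasing density $f$ be estimated from randomly right censored data with an absolutely continuous censoring distribution $G$. Fix an interior point $t_0$ of the observable range, with $G(t_0)>0$, near which $f'$ is continuous and negative. Huang & Wellner (1995) conjectured a limit law at rate $n^{2/3}$ for the difference at $t_0$ between the non-parametric maximum likelihood estimator (NPMLE) of the distribution function and the Kaplan–Meier estimator. For censoring densities bounded away from zero and infinity on $[0,t_0]$, we show that the conjecture holds if and only if $|f'|^{-1/3}$ is integrable on $[0,t_0]$, and we identify the limit. Every power rate between $n^{-2/3}$ and $n^{-1/2}$ can occur. If censoring takes place on a flat part of $f$ before $t_0$, the NPMLE has strictly larger asymptotic mean square error at $t_0$ than the Kaplan–Meier estimator. The ratio is at most $1+\frac{16}{9\pi}\log\frac1{1-G(t_0)}$, and the constant $16/(9\pi)$ is best possible.

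*Key words:* asymptotic efficiency, asymptotic equivalence, censoring, Kaplan–Meier estimator, least concave majorant, lower bound, monotone density, non-parametric maximum likelihood

## 1. Introduction

Let $X$ be a failure time with distribution function $F$ and decreasing (non-increasing) density $f$ on $[0,\infty)$, and let $Y$ be an independent censoring time with distribution function $G$. We observe $n$ independent copies of $(T,\delta)=(X\wedge Y,1\{X\le Y\})$. Write $H$ for the distribution function of $T$ and $\tau_H$ for its right end point. Put $S=1-F$, $\bar G=1-G$, $\bar H=1-H$ and $\lambda=f/S$.

We compare three estimators of $F$: the Kaplan–Meier estimator $\mathbb F_n$, its least concave majorant (LCM) $\tilde F_n$, and the NPMLE $\hat F_n$ under the monotonicity constraint. The left derivatives of the last two are $\tilde f_n$ and $\hat f_n$. Without censoring, $\hat F_n=\tilde F_n$.

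Huang & Wellner (1995) proved that $\hat f_n(t_0)-\tilde f_n(t_0)=o_p(n^{-1/3})$ at a point where $f'(t_0)<0$. Their smoothness hypotheses on $f$ concern only a neighborhood of $t_0$. In their remark 2.3 they conjectured that
$$n^{2/3}(\hat F_n-\mathbb F_n)(t_0)\xrightarrow{d}D,\qquad P(D\le0)>0. \tag{1}$$

The closest earlier result is an inequality of Huang & Zhang (1994), restated as lemma 4.2 of Huang & Wellner (1995). If $\tau<\tau_H$, $\mathbb G_n$ is the Kaplan–Meier estimator of $G$, and $\|\cdot\|_0^\tau$ is the supremum norm on $[0,\tau]$, then
$$\|\hat F_n-\mathbb F_n\|_0^\tau\le\Big(\frac{\mathbb G_n(\tau)}{\bar{\mathbb G}_n(\tau)}\vee1\Big)\|\tilde F_n-\mathbb F_n\|_0^\tau. \tag{2}$$
Distances like the one on the right have been studied since Kiefer & Wolfowitz (1976). When the derivative of the monotone function is continuous and bounded away from zero, they are $O_p((\log n/n)^{2/3})$; see Durot & Lopuhaä (2014) and Lopuhaä & Musta (2017). Wang (1994), Kulikov & Lopuhaä (2008) and Lopuhaä & Musta (2018) obtained pointwise or $L_p$ limit laws. Beare & Fang (2017) treated concave majorants when there are flat parts. For uncensored data, Jankowski (2014) showed that flat parts bias linear functionals of the Grenander estimator, and the limit in our theorem 2.3 has the same form as hers. These results concern concave majorants of a given estimator. They do not give lower bounds for the censored data NPMLE, and we know of no earlier resolution of (1).

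Our aim is to find out how close the estimators really are at $t_0$. The answer depends on $f$ over all of $[0,t_0]$, because the censored observations push the NPMLE downward at all later times.

The results are stated in section 2. Section 3 gives an exact formula for the downward shift, and sections 4 and 5 study the process that drives it. The theorems are proved in sections 6 and 7, and section 8 contains examples.

## 2. Main results

We work under the following hypothesis.

**(A)** The density $f$ is bounded and decreasing, $G$ has a density $g$, $0<t_0<\tau_H$ and $G(t_0)>0$. The derivative $f'$ exists and is continuous near $t_0$, and $f'(t_0)<0$.

Away from $t_0$ no smoothness is assumed, and $f'$ denotes the almost everywhere derivative. Define
$$h_n(t)=\sup\{h\in[0,t]: nh\,[f(t-h)-f(t+h)]^2\le1\},\qquad \beta_n=n^{-1/2}\int_0^{t_0}h_n^{1/2}\,dG.$$
Local scales like $h_n$ are familiar in monotone estimation; see Cator (2011). Put
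$$\Delta_n=\tilde F_n(t_0)-\hat F_n(t_0).$$
We write $V_n\asymp_p b_n$ if for every $\varepsilon>0$ there is a $c>0$ such that $P(b_n/c\le V_n\le cb_n)\ge1-\varepsilon$ for large $n$.

**Theorem 2.1**

*Suppose (A) holds.*

*(i) We have $\Delta_n\asymp_p\beta_n$. Moreover $\liminf n^{2/3}\beta_n>0$ and $\beta_n=O(n^{-1/2})$.*

*(ii) Write $\hat f_n(t_0)-\tilde f_n(t_0)=\lambda(t_0)\Delta_n+r_n$. Then $r_n=O_p(n^{-2/3})$ if $g$ is bounded near $t_0$, and $r_n=o_p(n^{-1/2})$ if*
$$G(t_0+h)-G(t_0)=o(|h|^{1/2})\quad\text{as }h\to0. \tag{3}$$

Condition (3) is the one used in theorem 5.2 of Huang & Wellner (1995).

Let $\mathbf W$ be standard two-sided Brownian motion, and let $\zeta$ be the value at $0$ of the LCM of $\mathbf W(x)-x^2$. Set
$$\gamma(t)=\Big(\frac{2f(t)^2}{|f'(t)|\,\bar G(t)^2}\Big)^{1/3},\qquad \mu=E\zeta\cdot S(t_0)\int_0^{t_0}\frac{\gamma}{\bar H}\,dG.$$

**Theorem 2.2**

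*Suppose (A) holds.*

*(i) If $\int_0^{t_0}|f'|^{-1/3}dG=\infty$, then $n^{2/3}(\hat F_n-\mathbb F_n)(t_0)\xrightarrow{p}-\infty$.*

*(ii) If $g$ is bounded on $[0,t_0]$ and $\int_0^{t_0}|f'(t)|^{-1/3}dt<\infty$, then $n^{2/3}\Delta_n\xrightarrow{p}\mu\in(0,\infty)$ and*
$$n^{2/3}(\hat F_n-\mathbb F_n)(t_0)\xrightarrow{d}D=\gamma(t_0)\zeta-\mu,\qquad 0<P(D<0)<1.$$

*In particular, if $g$ is bounded away from zero and infinity on $[0,t_0]$, then (1) holds if and only if $\int_0^{t_0}|f'(t)|^{-1/3}dt<\infty$.*

We turn to the scale $n^{-1/2}$. A *flat* is a maximal open subinterval of $(0,t_0)$ on which $f$ is constant. There may be infinitely many flats, and $\mathcal F$ denotes their union. Let
$$\phi=1/\bar G,\qquad U(t)=\int_0^t\frac{f\bar G}{S^2}\,ds,\qquad \mathbb X=\mathbf W\circ U.$$
Obtain $\hat{\mathbb X}$ from $\mathbb X$ by replacing $\mathbf W$ with its LCM over $[U(a),U(b)]$, for each flat $(a,b)$. Put
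$$L=\int_0^{t_0}\phi\,d\mathbb X,\qquad \Gamma=\int_0^{t_0}(\hat{\mathbb X}-\mathbb X)\,d\phi.$$

**Theorem 2.3**

*Suppose (A) holds. Then*
$$\sqrt n\,\big(\mathbb F_n(t_0)-F(t_0),\ \hat F_n(t_0)-F(t_0)\big)\xrightarrow{d}S(t_0)\,(L,\ L-\Gamma).$$
*Here $\Gamma>0$ a.s. if $G(\mathcal F)>0$, and $\Gamma=0$ otherwise. If (3) also holds, then*
$$\sqrt n\,(\hat f_n-\tilde f_n)(t_0)\xrightarrow{d}f(t_0)\Gamma.$$

The ratio of the asymptotic mean square errors of $\hat F_n(t_0)$ and $\mathbb F_n(t_0)$ is $\rho=E(L-\Gamma)^2/EL^2$.

**Theorem 2.4**

*Suppose (A) holds. Then*
$$1\le\rho\le1+\frac{16}{9\pi}\log\frac1{\bar G(t_0)},$$
*and $\rho>1$ if and only if $G(\mathcal F)>0$. There are triples $(f,G,t_0)$ satisfying (A), with $G$ uniform and $\bar G(t_0)=\varepsilon$, for which $\rho=\frac{16}{9\pi}\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*

*Remark 2.1.* Under (A) and (3), the bound $o_p(n^{-1/3})$ of Huang & Wellner for $(\hat f_n-\tilde f_n)(t_0)$ therefore improves to $O_p(n^{-1/2})$. No better bound holds under these hypotheses. □

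*Remark 2.2.* By lemma 5.1, $(\tilde F_n-\mathbb F_n)(t_0)=O_p(n^{-2/3})$ under (A). So the concave estimator $\tilde F_n$ does not share the loss in theorem 2.4. It also follows from theorem 2.1 that, under (A) alone, the sequence in (1) is tight exactly when $\beta_n=O(n^{-2/3})$. □

*Remark 2.3.* Unbounded densities and monotone hazard estimators are not treated here. □

## 3. An exact representation of the NPMLE

Hypothesis (A) is in force from now on. Let $\mathbb H_n$ be the empirical distribution function of the $T_i$. Let $\mathbb H_n^{uc}$ and $\mathbb H_n^c$ be its uncensored and censored parts, with means $H^{uc}$ and $H^c$. Put $\xi_n=\mathbb H_n^{uc}-H^{uc}$, $\mathbb S_n=1-\mathbb F_n$ and $\hat S_n=1-\hat F_n$. Almost surely there are no ties, and then on $[0,T_{(n)})$
$$\bar{\mathbb H}_n=\mathbb S_n\bar{\mathbb G}_n,\qquad d\mathbb H_n^{uc}=\bar{\mathbb G}_{n-}\,d\mathbb F_n,\qquad d\mathbb H_n^c=\mathbb S_n\,d\mathbb G_n. \tag{4}$$

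The *knots* of a step function are $0$ and its jump points. We use the self-consistency characterization of the NPMLE; see Huang & Zhang (1994), and section 3.1 of Huang & Wellner (1995). It says that $\hat f_n$ is a left continuous decreasing step function and that
$$K_n(t)\equiv\hat F_n(t)-\mathbb H_n(t)+\hat S_n(t)\int_0^t\frac{d\mathbb H_n^c}{\hat S_n}\ \ge0,\qquad 0\le t<T_{(n)},$$
with equality at the knots of $\hat f_n$. Define
$$Q_n(t)=1-\int_0^t\frac{d\mathbb H_n^c}{\hat S_n},\qquad B_n(t)=\int_0^t\frac{K_n}{\hat S_n}\,d\Big(\frac1{\bar{\mathbb G}_n}\Big).$$
The process $B_n$ is non-negative and increasing. The first lemma rewrites the self-consistency relation in these terms.

**Lemma 3.1**

*On $[0,T_{(n)})$,*
$$K_n=\bar{\mathbb H}_n-\hat S_nQ_n,\qquad dK_n=Q_n\hat f_n\,dt-d\mathbb H_n^{uc}, \tag{5}$$
$$Q_n=\bar{\mathbb G}_n(1-B_n),\qquad \hat F_n-\mathbb F_n=K_n/\bar{\mathbb G}_n-\hat S_nB_n. \tag{6}$$

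*Proof.* The first identity restates the definition of $K_n$, and the second is its differential. By (4), $dQ_n=-\mathbb S_n\,d\mathbb G_n/\hat S_n$. Also $d\mathbb G_n/\bar{\mathbb G}_{n-}=\bar{\mathbb G}_n\,d(1/\bar{\mathbb G}_n)$. Hence
$$d\Big(\frac{Q_n}{\bar{\mathbb G}_n}\Big)=Q_n\,d\Big(\frac1{\bar{\mathbb G}_n}\Big)+\frac{dQ_n}{\bar{\mathbb G}_{n-}}=\Big(Q_n-\frac{\bar{\mathbb H}_n}{\hat S_n}\Big)d\Big(\frac1{\bar{\mathbb G}_n}\Big)=-dB_n.$$
This gives the third identity. Substituting it in the first and dividing by $\bar{\mathbb G}_n$ gives the fourth. □

Fix $t_0<\tau<\tau'<\tau_H$ such that $f'$ is continuous and negative on $[t_0,\tau']$. Write $q=\bar G(\tau)$ and $\|\cdot\|=\|\cdot\|_0^\tau$. Set $K_n=0$ on the negligible event $T_{(n)}\le\tau$. Let $\Omega_n=\Omega_n(M)$ be the event that

- $T_{(n)}>\tau$, and both $\hat f_n$ and $\tilde f_n$ have a knot in $(t_0,\tau)$;
- the norms of $\hat F_n-F$, $\mathbb F_n-F$, $\mathbb G_n-G$, $Q_n-\bar G$ and $K_n$ are at most $Mn^{-1/2}$.

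**Lemma 3.2**

$\lim_{M\to\infty}\liminf_{n\to\infty}P(\Omega_n(M))=1$.

*Proof.* The two Kaplan–Meier estimators are uniformly $\sqrt n$-consistent on $[0,\tau']$ (Andersen *et al.*, 1993, sect. IV.3). The majorant $\tilde F_n$ is uniformly consistent there (Huang & Wellner, 1995, lemma 4.1).

Since $F$ is not affine on $[\tau,\tau']$, with probability tending to one $\tilde f_n$ has a knot in $(\tau,\tau')$. To the left of that knot, $\tilde F_n$ is the LCM of the restriction of $\mathbb F_n$, so it lies below the concave function $F+\|\mathbb F_n-F\|_0^{\tau'}$. Thus $\|\tilde F_n-\mathbb F_n\|=O_p(n^{-1/2})$, and (2) gives $\|\hat F_n-F\|=O_p(n^{-1/2})$.

Since $F$ is not affine on $[t_0,\tau]$, the required knots exist with probability tending to one. The remaining bounds follow from
$$Q_n(t)-\bar{\mathbb G}_n(t)=\int_0^t\frac{\mathbb F_n-\hat F_n}{\hat S_n}\,d\mathbb G_n,\qquad K_n=\mathbb S_n\bar{\mathbb G}_n-\hat S_nQ_n.\qquad\square$$

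We may therefore argue on $\Omega_n$ with $M$ fixed and $n$ large. Constants $C$ may depend on $M$, $f$, $G$, $t_0$ and $\tau$. On $\Omega_n$ we have $q/2\le Q_n\le1$ on $[0,\tau]$, and $\|B_n\|\le Cn^{-1/2}$.

**Lemma 3.3**

*Let $I_n=\int_0^{t_0}(K_n/S)\,d\phi$. Then $B_n(t_0)=I_n+O_p(n^{-3/4})$.*

*Proof.* By (4) and lemma 3.2,
$$B_n(t_0)=\int_0^{t_0}\frac{K_n\,d\mathbb H_n^c}{\hat S_n\mathbb S_n\bar{\mathbb G}_n\bar{\mathbb G}_{n-}}=\int_0^{t_0}\frac{K_n}{\bar H^2}\,d\mathbb H_n^c+O_p(n^{-1}).$$
Note that $dH^c/\bar H^2=d\phi/S$. Put $A_n(t)=\int_{[t,t_0]}\bar H^{-2}\,d(\mathbb H_n^c-H^c)$, which is uniformly $O_p(n^{-1/2})$. By Fubini's theorem and (5),
$$B_n(t_0)-I_n=\int_0^{t_0}A_n\,(Q_n\hat f_n-\bar Gf)\,dt-\int_0^{t_0}A_n\,d\xi_n+O_p(n^{-1}).$$
The second integral is a degenerate V-statistic with a fixed bounded kernel, so it is $O_p(n^{-1})$.

For the first, it suffices to show that $\int_0^{t_0}|\hat f_n-f|\,dt=O_p(n^{-1/4})$. With $h=n^{-1/4}$, concavity gives $\hat f_n(t)\ge f(t+h)-2\|\hat F_n-F\|/h$. Hence
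$$\int_0^{t_0}(f-\hat f_n)^+dt\le hf(0)+2t_0\|\hat F_n-F\|/h=O_p(n^{-1/4}).$$
Since $\int_0^{t_0}(\hat f_n-f)\,dt=O_p(n^{-1/2})$, the claim follows. □

## 4. Upper and lower bounds for $K_n$

We first record three properties of $h_n$. For large $n$,
$$t+h_n(t)\le\tau\quad\text{for all }t\le t_0, \tag{7}$$
because $t+h>\tau$ implies $h>\tau-t_0$ and $f(t-h)-f(t+h)\ge f(t_0)-f(\tau)>0$. Directly from the definition,
$$h_n(t)\to0\quad\text{for }t\in[0,t_0]\setminus\mathcal F. \tag{8}$$
Finally, $n^{1/3}h_n(t)\to|2f'(t)|^{-2/3}\in(0,\infty]$ at every $t>0$ where $f$ is differentiable. Fatou's lemma then gives
$$\liminf n^{2/3}\beta_n\ge\int_0^{t_0}|2f'|^{-1/3}dG>0. \tag{9}$$

For $0<t\le t_0$, $a\in\mathbb R$ and $s\in[0,\tau]$, define
$$Z_{t,a}(s)=\mathbb H_n^{uc}(s)-\mathbb H_n^{uc}(t)-a\int_t^sQ_n=\xi_n(s)-\xi_n(t)+\int_t^s(f-a)\bar G+a\int_t^s(\bar G-Q_n). \tag{10}$$

**Lemma 4.1**

*On $\Omega_n$, let $u<t\le v$ be consecutive knots of $\hat f_n$. For every $a$,*
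$$\min\Big\{\sup_{[0,t]}Z_{t,a},\ \sup_{[t,\tau]}Z_{t,a}\Big\}\le K_n(t)\le\max\{Z_{t,a}(u),Z_{t,a}(v)\}.$$
*For $a=\hat f_n(t)$ we have $Z_{t,a}\le K_n(t)$ on $[0,\tau]$, with equality at $u$ and $v$.*

*Proof.* By (5), $Z_{t,a}(s)=K_n(t)-K_n(s)+\int_t^sQ_n(\hat f_n-a)$. Recall that $K_n\ge0$ and $K_n(u)=K_n(v)=0$. If $a\le\hat f_n(t)$, it follows that $Z_{t,a}\le K_n(t)$ on $[0,t]$ and $Z_{t,a}(v)\ge K_n(t)$. If $a\ge\hat f_n(t)$, it follows that $Z_{t,a}\le K_n(t)$ on $[t,\tau]$ and $Z_{t,a}(u)\ge K_n(t)$. □

Let $\omega_n(t,\ell)=\sup\{|\xi_n(s)-\xi_n(t)|:s\in[0,\tau],\ |s-t|\le\ell\}$. As $s$ moves away from $t$ in either direction,
$$\frac{\xi_n(s)-\xi_n(t)}{1-|H^{uc}(s)-H^{uc}(t)|}$$
is a martingale, and the denominator is at least $\bar H(\tau)$. Doob's inequality and the binomial sixth moment give $E\omega_n(t,\ell)^6\le C(\ell/n)^3$ for $\ell\ge1/n$. Consequently, for fixed $c>0$ and uniformly in $t$ and $h\ge1/n$,
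$$E\Big[\sup_{\ell\ge0}\big\{\sqrt{n/h}\,\omega_n(t,\ell)-c\ell/h\big\}\Big]^2\le C(c). \tag{11}$$
Indeed, if the supremum exceeds $x\ge1$, then $\sqrt{n/h}\,\omega_n(t,2^jxh)>\min(1,c/2)\,2^jx$ for some $j\ge0$. This has probability at most $C(c)\sum_j(2^jx)^{-3}$.

**Lemma 4.2**

*For large $n$ and all $t\le t_0$, $E[K_n(t)^2;\Omega_n]\le C(h_n(t)+1/n)/n$.*

*Proof.* Since $K_n(0)=0$, let $t>0$. Put $h=h_n(t)+1/n$ and $\eta=\frac12(nh)^{-1/2}$, and read $f=\infty$ on the negative axis. Then $f(t-h)-f(t+h)>2\eta$.

Let $a$ be the point of $[f(t+h)+\eta,\,f(t-h)-\eta]$ nearest to $f(t)$. Then $|a-f(t)|\le\eta\le1/2$, and monotonicity of $f$ gives
$$\int_t^s(f-a)\bar G\le\eta h-q\eta(|s-t|-h)^+\le2\eta h-q\eta|s-t|.$$
By (10), on $\Omega_n$,
$$Z_{t,a}(s)\le\omega_n(t,|s-t|)+\sqrt{h/n}-(q\eta-aMn^{-1/2})|s-t|.$$
If $aMn^{-1/2}\le q\eta/2$, the claim follows from lemma 4.1 and (11) with $c=q/4$. Otherwise $\sqrt h>q/(4aM)$, and then $K_n(t)\le Mn^{-1/2}\le C\sqrt{h/n}$ on $\Omega_n$. □

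**Lemma 4.3**

*If $\varepsilon_n\to0$, then $P\big(K_n(t)\le\varepsilon_n\sqrt{h_n(t)/n},\ \Omega_n\big)\to0$, uniformly over those $t\le t_0$ with $h_n(t)\ge n^{-1/2}$.*

*Proof.* Take any sequence of such points $t=t_n$, and put $h=h_n(t)/2$. Then $[t-h,t+h]\subset[0,\tau]$ by (7), and $f(t-h)-f(t+h)\le(nh)^{-1/2}$. On $\Omega_n$, for $|x|\le1$, (10) gives
$$\sqrt{n/h}\,Z_{t,f(t)}(t+hx)\ge y_n(x)-C|x|,\qquad y_n(x)=\sqrt{n/h}\,\{\xi_n(t+hx)-\xi_n(t)\}.$$

On $[0,1]$ the covariance of $y_n$ is $\theta_n(x\wedge x')-h\theta_n(x)\theta_n(x')$, where $\theta_n(x)=\{H^{uc}(t+hx)-H^{uc}(t)\}/h$. The slopes of $\theta_n$ lie in $[qf(\tau),f(0)]$. Every subsequence therefore has a further subsequence along which $h$ converges and $\theta_n\to\theta$ uniformly.

Since $nh\to\infty$, the finite dimensional laws of $y_n$ converge along it to those of a continuous Gaussian process $y$. Adding a suitable independent normal multiple of $\theta$ to $y$ gives a copy of $\mathbf W\circ\theta$. Hence $\limsup_{x\downarrow0}y(x)/x=\infty$ a.s., and $y(x)>Cx$ for some rational $x\in(0,1]$.

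Applying the portmanteau theorem to finite sets of rationals, we get
$$P\Big(\sup_{0\le x\le1}\{y_n(x)-Cx\}\le\sqrt2\,\varepsilon_n\Big)\to0.$$
The same argument applies on $[-1,0]$. The lower bound in lemma 4.1 completes the proof. □

## 5. Local convergence

Let $\hat u<t_0\le\hat v$ and $\tilde u<t_0\le\tilde v$ be consecutive knots of $\hat f_n$ and of $\tilde f_n$. Note that $\zeta>0$ a.s., since $\mathbf W(x)-x^2$ takes positive values on both sides of $0$.

**Lemma 5.1**

*(i) If $t\in(0,t_0]$ and $f'(t)$ exists and is negative, then $n^{2/3}K_n(t)\xrightarrow{d}\bar G(t)\gamma(t)\zeta$. At two distinct such points the convergence is joint, with independent limits.*

*(ii) $(\tilde F_n-\mathbb F_n)(t_0)=K_n(t_0)/\bar G(t_0)+o_p(n^{-2/3})$.*

*(iii) $t_0-\hat u\asymp_pn^{-1/3}$, $\hat v-t_0\asymp_pn^{-1/3}$, and $\tilde v-\tilde u=O_p(n^{-1/3})$.*

*Proof.* For $t+n^{-1/3}x\in[0,\tau]$, put
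$$z_n(x)=n^{2/3}Z_{t,f(t)}(t+n^{-1/3}x),\qquad p_n(x)=n^{1/3}\int_t^{t+n^{-1/3}x}Q_n.$$
The local empirical process $n^{2/3}\{\xi_n(t+n^{-1/3}x)-\xi_n(t)\}$ converges weakly, uniformly on compacts, to $\sqrt{f(t)\bar G(t)}\,\mathbf W(x)$, with independent limits at distinct $t$. This standard fact follows, for example, from the Hungarian embedding; compare (31) of Huang & Wellner (1995). By (10),
$$z_n\Rightarrow z,\qquad z(x)=\sqrt{f(t)\bar G(t)}\,\mathbf W(x)-\tfrac12\bar G(t)|f'(t)|x^2.$$
Also $p_n(x)\to\bar G(t)x$ in probability, uniformly on compacts.

Since $f$ is monotone and $f'(t)<0$, the ratio $|f(s)-f(t)|/|s-t|$ is bounded away from zero on $[0,\tau]$. Using (10), and (11) with $h=n^{-1/3}$, we find $c>0$ and $R_n=O_p(1)$ such that
$$z_n(x)\le R_n-cx^2\quad\text{on the whole domain of }z_n. \tag{12}$$

Let $k_n=n^{2/3}K_n(t)$ and $\alpha_n=n^{1/3}(\hat f_n(t)-f(t))$. Let $x_n^-<0\le x_n^+$ be the rescaled knots on either side of $t$. Lemma 4.1 gives $0\le k_n\le R_n$ and
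$$z_n(x)-\alpha_np_n(x)\le k_n,\quad\text{with equality at }x=x_n^\pm. \tag{13}$$
Taking $x=\pm1$ shows that $\alpha_n=O_p(1)$. The equality case and (12) give $c(x_n^\pm)^2\le R_n+|\alpha_nx_n^\pm|$, so $x_n^\pm=O_p(1)$.

When $|\alpha_n|$ and $|x_n^\pm|$ are at most $R$, lemma 4.1 gives
$$k_n=\min_{|\alpha|\le R}\sup_{|x|\le R}\{z_n(x)-\alpha p_n(x)\}=\Phi_R(z_n)+o_p(1), \tag{14}$$
where $\Phi_R(z)=\min_{|\alpha|\le R}\sup_{|x|\le R}\{z(x)-\alpha\bar G(t)x\}$. The map $\Phi_R$ is Lipschitz in the supremum norm. Almost surely, for all large $R$, $\Phi_R(z)$ is the value at $0$ of the LCM of $z$. By Brownian scaling, that value is distributed as $\bar G(t)\gamma(t)\zeta$. Letting $n\to\infty$ and then $R\to\infty$ proves (i).

The limit of $k_n$ is a.s. positive, whereas $z_n-\alpha_np_n$ vanishes at $0$ and is asymptotically equicontinuous. So (13) also gives $1/|x_n^\pm|=O_p(1)$. This proves the first two claims in (iii).

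Now take $t=t_0$. The proof of lemma 4.1 remains valid if $(\mathbb H_n^{uc},Q_n,\hat f_n,K_n)$ is replaced by
$$\big(\bar G(t)\mathbb F_n,\ \bar G(t),\ \tilde f_n,\ \bar G(t)(\tilde F_n-\mathbb F_n)\big).$$
Let $\tilde z_n$ be the corresponding local process. By (4),
$$\mathbb F_n(s)-\mathbb F_n(t)-f(t)(s-t)=\int_t^s\frac{d\xi_n}{\bar{\mathbb G}_{n-}}+\int_t^s(f-f(t))+\int_t^sf\Big(\frac{\bar G}{\bar{\mathbb G}_n}-1\Big).$$
The last term is $O_p(n^{-1/2})|s-t|$. Integration by parts shows that the first term on the right differs from $\{\xi_n(s)-\xi_n(t)\}/\bar{\mathbb G}_n(t)$ by at most
$$2\,\omega_n(t,|s-t|)\,\big|1/\bar{\mathbb G}_n(s)-1/\bar{\mathbb G}_n(t)\big|.$$
Hence $\tilde z_n-z_n\to0$ in probability uniformly on compacts, and $\tilde z_n$ satisfies a bound of the form (12). The argument above then gives $\tilde v-\tilde u=O_p(n^{-1/3})$ and the analogue of (14), with the same map $\Phi_R$. This proves (ii) and completes (iii). □

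## 6. Proofs of theorems 2.1 and 2.2

Combining (6) with lemmas 3.3 and 5.1(ii), we obtain
$$\Delta_n=S(t_0)B_n(t_0)+o_p(n^{-2/3})=S(t_0)I_n+o_p(n^{-2/3}). \tag{15}$$
Here $I_n=\int_0^{t_0}K_n\,d\nu$, where $d\nu=dG/(S\bar G^2)$ satisfies $dG\le d\nu\le C\,dG$ on $[0,t_0]$.

*Proof of theorem 2.1.* (i) The bounds on $\beta_n$ follow from (9) and $h_n\le t_0$. By (15) it remains to show that $I_n\asymp_p\beta_n$. Lemma 4.2 gives the upper bound, since $E[I_n;\Omega_n]\le C(\beta_n+1/n)$.

For the lower bound, the points with $h_n(t)<n^{-1/2}$ contribute at most $n^{-3/4}\le\beta_n/2$ to $\beta_n$. Let $\pi_n$ be the probability measure on $[0,t_0]$ proportional to $h_n^{1/2}1\{h_n\ge n^{-1/2}\}\,dG$. For any positive $\varepsilon_n\to0$, lemma 4.3 and Fubini's theorem give
$$E\big[\pi_n\{t:K_n(t)\le\varepsilon_n\sqrt{h_n(t)/n}\};\ \Omega_n\big]\to0.$$
When this set has $\pi_n$-measure less than $1/2$, we have $I_n>\varepsilon_n\beta_n/4$. Thus $P(I_n\le\varepsilon_n\beta_n/4)\to0$ for every such sequence, which is the lower bound.

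(ii) For an interval $J=(u,v]$, put $\hat r(J)=\mathbb H_n^{uc}(J)/\int_JQ_n$ and $\tilde r(J)=\mathbb F_n(J)/(v-u)$. By (5), for $u<t_0\le v\le\tau$,
$$\hat r((\hat u,v])\le\hat f_n(t_0)\le\hat r((u,\hat v]).$$
The same holds with tildes in place of hats. With $J_1=(\hat u,\tilde v]$ and $J_2=(\tilde u,\hat v]$, it follows that
$$(\hat r-\tilde r)(J_1)\le\hat f_n(t_0)-\tilde f_n(t_0)\le(\hat r-\tilde r)(J_2). \tag{16}$$

Let $J$ be either interval. By lemma 5.1(iii), $|J|\asymp_pn^{-1/3}$. Let $e$ be $\mathbb F_n$ minus its chord over $J$. Tightness of $\tilde z_n$ gives $\sup_J|e|=O_p(n^{-2/3})$ and $\tilde r(J)=f(t_0)+O_p(n^{-1/3})$. By (4) and integration by parts,
$$\mathbb H_n^{uc}(J)-\tilde r(J)\int_J\bar{\mathbb G}_n=\int_J\bar{\mathbb G}_{n-}\,de=\int_Je\,d\mathbb G_n=O_p(n^{-2/3})\,\mathbb G_n(J).$$
By (6), $\int_JQ_n=(1-B^*)\int_J\bar{\mathbb G}_n$, where $B^*=B_n(t_0)+O_p(n^{-1/2})\mathbb G_n(J)$. Therefore
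$$(\hat r-\tilde r)(J)=f(t_0)B_n(t_0)+O_p(n^{-5/6})+O_p(n^{-1/3})\,\mathbb G_n(J).$$

On $\Omega_n$ we have $\mathbb G_n(J)\le C\,\mathbb H_n^c(J)$. Apply Markov's inequality to the $\mathbb H_n^c$-measure of $[t_0-Rn^{-1/3},t_0+Rn^{-1/3}]$. This shows that $\mathbb G_n(J)=O_p(n^{-1/3})$ if $g$ is bounded near $t_0$, and $\mathbb G_n(J)=o_p(n^{-1/6})$ under (3). The result follows from (15) and (16). □

*Proof of theorem 2.2.* We have $(\hat F_n-\mathbb F_n)(t_0)=(\tilde F_n-\mathbb F_n)(t_0)-\Delta_n$. By lemma 5.1, $n^{2/3}(\tilde F_n-\mathbb F_n)(t_0)\xrightarrow{d}\gamma(t_0)\zeta$. Part (i) now follows from theorem 2.1(i) and (9).

For part (ii), the function $|f'|^{-1/6}1_{[0,\tau]}$ is square integrable. Hence so is its Hardy–Littlewood maximal function $\mathcal M$. For $0<h<h_n(t)$, monotonicity of $f$, (7) and Jensen's inequality give
$$(nh)^{-1/2}\ge f(t-h)-f(t+h)\ge\int_{t-h}^{t+h}|f'|\ge2h\,\mathcal M(t)^{-6}.$$
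Thus $n^{1/3}h_n(t)\le\mathcal M(t)^4$. Put $k_n(t)=n^{2/3}K_n(t)$. By lemma 4.2, $E[k_n(t)^2;\Omega_n]\le m(t)^2$ with $m=C(1+\mathcal M^2)$. The function $m$ is $\nu$-integrable on $[0,t_0]$ because $g$ is bounded there. Therefore
$$\limsup_nE\Big[\int_0^{t_0}(k_n-R)^+d\nu;\ \Omega_n\Big]\le\int_0^{t_0}\min(m,m^2/R)\,d\nu\to0\quad\text{as }R\to\infty. \tag{17}$$

The hypothesis implies that $f'<0$ almost everywhere on $(0,t_0)$. By lemma 5.1(i) and bounded convergence, the mean of $\int_0^{t_0}(k_n\wedge R)\,d\nu$ tends to $\int_0^{t_0}E[(\bar G\gamma\zeta)\wedge R]\,d\nu$. Its variance tends to zero, by the asymptotic independence at distinct points. Together with (17) and (15), this gives
$$n^{2/3}\Delta_n\xrightarrow{p}S(t_0)\,E\zeta\int_0^{t_0}\bar G\gamma\,d\nu=\mu.$$

It remains to examine $\zeta$. For every $a>0$,
$$\tfrac12\{\mathbf W(1)+\mathbf W(-1)\}-1\le\zeta\le a^2+\sup_x\{\mathbf W(x)-2a|x|\}.$$
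The supremum is the maximum of two independent exponential variables. So $E\zeta<\infty$, and $\zeta$ takes arbitrarily small and arbitrarily large values with positive probability. Hence $0<\mu<\infty$ and $0<P(D<0)<1$. □

## 7. Proofs of theorems 2.3 and 2.4

*Proof of theorem 2.3.* Put $d\mathbb M_n=d\mathbb H_n^{uc}-\bar{\mathbb H}_n\lambda\,dt$ and $\mathbb X_n(t)=\int_0^td\mathbb M_n/S$. The martingale central limit theorem and the linearization of the Kaplan–Meier estimator (Andersen *et al.*, 1993, ch. IV) give $\sqrt n\,\mathbb X_n\Rightarrow\mathbb X$ on $[0,t_0]$, and
$$(\mathbb F_n-F)(t_0)=S(t_0)\Big\{\phi(t_0)\mathbb X_n(t_0)-\int_0^{t_0}\mathbb X_n\,d\phi\Big\}+o_p(n^{-1/2}). \tag{18}$$
By (8) and lemma 4.2, $K_n(t)=o_p(n^{-1/2})$ for each $t\in[0,t_0]\setminus\mathcal F$. This includes the end points of every flat.

To find $K_n$ on a flat $(a,b)$, put $\mathbb Y_n=\mathbb X_n+K_n/S$. The two identities in (5) give
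$$dK_n+\lambda K_n\,dt=Q_n(\hat f_n-\lambda\hat S_n)\,dt-d\mathbb M_n.$$
Dividing by $S$, we obtain
$$d\mathbb Y_n=\psi_n\,dU_n,\qquad \psi_n=\frac{\hat f_nS}{f}-\hat S_n,\qquad U_n(t)=\int_0^t\frac{fQ_n}{S^2}\,ds.$$
Since $f$ is constant on $(a,b)$, the derivative of $\psi_n$ between knots is $-\hat f_n+\hat f_n=0$. At the knots $\psi_n$ jumps downward. So on $[a,b]$, $\mathbb Y_n$ is a concave piecewise linear function of $U_n$. It majorizes $\mathbb X_n$ and equals $\mathbb X_n$ at each knot.

Let $\mathcal C_V$ denote the LCM over $[a,b]$ in the time scale $V$. Interpolating between adjacent knots or end points, we conclude that
$$0\le\mathbb Y_n-\mathcal C_{U_n}\mathbb X_n\le\max\{K_n(a)/S(a),\,K_n(b)/S(b)\}=o_p(n^{-1/2}).$$
An LCM is a supremum of linear interpolants. Since $dU_n/dU=Q_n/\bar G\to1$ uniformly in probability, the interpolation weights for $U_n$ and $U$ differ by $o_p(1)$ uniformly. Hence $\mathcal C_{U_n}\mathbb X_n-\mathcal C_U\mathbb X_n=o_p(n^{-1/2})$.

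Let $\hat{\mathbb X}_n$ equal $\mathcal C_U\mathbb X_n$ on each flat and $\mathbb X_n$ elsewhere. We have shown that $\sqrt n\,\{K_n/S-(\hat{\mathbb X}_n-\mathbb X_n)\}$ tends to zero in probability at each point of $[0,t_0]$. Its supremum norm is $O_p(1)$. Truncation and bounded convergence give
$$I_n=\int_0^{t_0}(\hat{\mathbb X}_n-\mathbb X_n)\,d\phi+o_p(n^{-1/2}).$$
This integral is a positively homogeneous Lipschitz functional of $\mathbb X_n$. The joint limit now follows from (15), (18), lemma 5.1 and the continuous mapping theorem. The claim about $\hat f_n-\tilde f_n$ follows from theorem 2.1(ii).

Finally, for each $t\in\mathcal F$ we have $\hat{\mathbb X}(t)>\mathbb X(t)$ a.s., because Brownian motion has no supporting line at a fixed interior point. By Fubini's theorem, $\Gamma>0$ a.s. if $G(\mathcal F)>0$. If $G(\mathcal F)=0$, then $\Gamma=0$ by definition. □

*Proof of theorem 2.4.* Put $\sigma^2=EL^2=\int_0^{t_0}\phi^2dU$. Define $w=0$ off $\mathcal F$, and on a flat $(a,b)$ let
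$$w(t)=\Big\{\frac{(U(t)-U(a))(U(b)-U(t))}{U(b)-U(a)}\Big\}^{1/2}.$$
Write $A=\int_0^{t_0}w\,d\phi$. Then $A>0$ exactly when $G(\mathcal F)>0$.

*Step 1: the bias.* Let $\mathbf K$ be the LCM of $\mathbf W$ on $[0,\infty)$. By (1.1) of Ouaki & Pitman (2022), $2\mathbf K(1)-\mathbf W(1)$ has the chi distribution with five degrees of freedom. Hence $E\mathbf K(x)=\kappa\sqrt x$, where
$$\kappa=\tfrac43\sqrt{2/\pi},\qquad\kappa^2=\frac{32}{9\pi}>1.$$
Following Groeneboom (1983), write a Brownian bridge as $(1-x)\mathbf W(x/(1-x))$. This transformation maps lines to lines and preserves order, so it maps LCMs to LCMs. The LCM of the bridge therefore has mean $\kappa\sqrt{x(1-x)}$.

Let $\mathbb X^0$ be $\mathbb X$ interpolated linearly in $U$ across each flat. On each flat, $\mathbb X-\mathbb X^0$ is a Brownian bridge in the time $U$, with standard deviation $w$. Thus $E(\hat{\mathbb X}-\mathbb X^0)=\kappa w$, and $E\Gamma=\kappa A$.

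*Step 2: the lower bound.* We decompose as in Jankowski (2014). With $L^0=\phi(t_0)\mathbb X(t_0)-\int_0^{t_0}\mathbb X^0d\phi$,
$$L=L^0-\int_0^{t_0}(\mathbb X-\mathbb X^0)\,d\phi,\qquad L-\Gamma=L^0-\int_0^{t_0}(\hat{\mathbb X}-\mathbb X^0)\,d\phi.$$
Both integrals are functions of the bridges, which are independent of the centered variable $L^0$. The first has second moment at most $A^2$, by Minkowski's inequality. The second has second moment at least $\kappa^2A^2$, the square of its mean. Hence
$$E(L-\Gamma)^2-EL^2\ge(\kappa^2-1)A^2.$$
So $\rho\ge1$, with strict inequality exactly when $G(\mathcal F)>0$.

*Step 3: the variance.* We show that $\operatorname{Var}(L-\Gamma)\le\sigma^2$. Enumerate the flats, and take a finite partition of $[0,t_0]$ that includes the end points of the first $k$ of them. Let $u_i$ be the increment of $U$ on the $i$th cell, and let $y_i$ be the increment of $\mathbb X$ divided by $u_i$. Then $y$ is a standard Gaussian vector for the inner product $\langle y,y'\rangle=\sum_iu_iy_iy_i'$.

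Interpolate $\mathbb X$ linearly in $U$ on the cells, and take the LCM on each of the $k$ flats. Call the result $\mathbb X^*$. Its vector of slopes is $\Pi y$, where $\Pi$ is the projection onto the closed convex cone of vectors that decrease within each of these flats (Robertson *et al.*, 1988, ch. 1). So
$$\int_0^{t_0}\phi\,d\mathbb X^*=\langle\bar\phi,\Pi y\rangle,$$
where $\bar\phi_i$ is the $dU$-average of $\phi$ on the $i$th cell.

The map $\Pi$ is a contraction, and $\langle\bar\phi,\bar\phi\rangle\le\sigma^2$. By the Gaussian Poincaré inequality, $\langle\bar\phi,\Pi y\rangle$ has variance at most $\sigma^2$. As the mesh tends to zero and the flats are exhausted, $\mathbb X^*\to\hat{\mathbb X}$ uniformly, with $|\mathbb X^*|\le\sup_{[0,t_0]}|\mathbb X|$. After integration by parts, $\int\phi\,d\mathbb X^*\to L-\Gamma$ in mean square, and the claim follows.

*Step 4: the upper bound.* Since $w^2\le U(t_0)-U$, the Cauchy–Schwarz inequality and integration by parts give
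$$A^2\le\int_0^{t_0}\frac{d\phi}{\phi}\int_0^{t_0}(U(t_0)-U)\,\phi\,d\phi=\log\phi(t_0)\cdot\frac12\int_0^{t_0}(\phi^2-1)\,dU\le\frac{\sigma^2}2\log\phi(t_0).$$
By steps 1 and 3,
$$\rho\le1+\kappa^2A^2/\sigma^2\le1+\frac{16}{9\pi}\log\phi(t_0).$$

*Step 5: sharpness.* Let $G$ be uniform on $(0,1)$, let $0<\varepsilon<1/4$, and put $t_0=1-\varepsilon$ and $b=1-2\varepsilon$. Let $f=1/2$ on $[0,b]$, and let $f$ decrease linearly to zero on $[b,4-b]$. This is a probability density, and (A) holds with $\mathcal F=(0,b)$.

Write $x=1-t\in[\varepsilon,1]$. Uniformly in $\varepsilon$, we have $\phi=1/x$ and $U'=x(2+O(x))$. Hence $\sigma^2=2\log(1/\varepsilon)+O(1)$. On the flat,
$$U(b)-U(t)=(x^2-4\varepsilon^2)(1+O(x)),\qquad U(t)/U(b)=1+O(x^2).$$
So $w=x+O(\varepsilon+x^2)$, and $A=\int_{2\varepsilon}^1w\,x^{-2}dx=\log(1/\varepsilon)+O(1)$. Therefore
$$\rho\ge\kappa^2A^2/\sigma^2=\frac{16}{9\pi}\log(1/\varepsilon)+O(1).$$
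Step 4 gives the matching upper bound. □

## 8. Examples

### 8.1. Exponential failure and censoring times

The density simulations of Huang & Wellner (1995) use $f(t)=e^{-t}$ and $\bar G(t)=e^{-t/2}$. Here $\gamma\equiv2^{1/3}$, and theorem 2.2(ii) gives (1) with
$$D=2^{1/3}\Big\{\zeta-\tfrac12(1-e^{-t_0})E\zeta\Big\}.$$
Compared with the limit for the concave majorant, the NPMLE removes the fraction $F(t_0)/2$ of the mean.

### 8.2. Strictly decreasing densities for which the conjecture fails

Let $f(t)$ be proportional to $\exp(-t^k)$ for real $k\ge1$, and let $G$ be exponential. Then (A) holds at every $t_0>0$. For $0<h\le t\le t_0$ we have $f(t-h)-f(t+h)\asymp ht^{k-1}$, so
$$h_n(t)\asymp\min\{t,\ n^{-1/3}t^{-2(k-1)/3}\}.$$
Splitting the integral that defines $\beta_n$ at $t=n^{-1/(2k+1)}$ gives
$$\beta_n\asymp\begin{cases}n^{-2/3},&1\le k<4,\\ n^{-2/3}\log n,&k=4,\\ n^{-(k+2)/(2k+1)},&k>4.\end{cases}$$

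By theorem 2.2, conjecture (1) is true for $k<4$. For $k\ge4$ it fails at every $t_0>0$, although $f$ is analytic with $f'<0$ on $(0,\infty)$. In that case theorem 2.1 gives
$$(\mathbb F_n-\hat F_n)(t_0)\asymp_p\beta_n,\qquad(\hat f_n-\tilde f_n)(t_0)\asymp_p\beta_n.$$
As $k$ ranges over $(4,\infty)$, the exponent $(k+2)/(2k+1)$ takes every value in $(1/2,2/3)$. The exponent $1/2$ is attained by the density in step 5 of the proof of theorem 2.4.

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. & Keiding, N. (1993). *Statistical models based on counting processes.* Springer, New York.

Beare, B. K. & Fang, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. *Electron. J. Statist.* **11**, 3841–3870.

Cator, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17**, 714–735.

Durot, C. & Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Statist.* **8**, 2479–2513.

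Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.* **11**, 1016–1027.

Huang, J. & Wellner, J. A. (1995). Estimation of a monotone density or monotone hazard under random censoring. *Scand. J. Statist.* **22**, 3–33.

Huang, Y. & Zhang, C.-H. (1994). Estimating a monotone density from censored observations. *Ann. Statist.* **22**, 1256–1274.

Jankowski, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. *Ann. Statist.* **42**, 625–653.

Kiefer, J. & Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. verw. Gebiete* **34**, 73–85.

Kulikov, V. N. & Lopuhaä, H. P. (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. *J. Theoret. Probab.* **21**, 356–377.

Lopuhaä, H. P. & Musta, E. (2017). Smooth estimation of a monotone hazard and a monotone density under random censoring. *Statist. Neerlandica* **71**, 58–82.

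Lopuhaä, H. P. & Musta, E. (2018). The distance between a naive cumulative estimator and its least concave majorant. *Statist. Probab. Lett.* **139**, 119–128.

Ouaki, M. & Pitman, J. (2022). Markovian structure in the concave majorant of Brownian motion. *Electron. J. Probab.* **27**; arXiv:2105.11042.

Robertson, T., Wright, F. T. & Dykstra, R. L. (1988). *Order restricted statistical inference.* Wiley, New York.

Wang, Y. (1994). The limit distribution of the concave majorant of an empirical distribution function. *Statist. Probab. Lett.* **20**, 81–84.
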